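# The Price of a Finite Look-Ahead for the Balancing Principle in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A balancing principle with look-ahead $\sigma>1$ compares each regularized solution with its successors only until the noise bound has grown by the factor $\sigma$. We determine the best oracle constant which a deterministic selection rule can guarantee from these distances alone, in the worst case over all metric spaces and all decreasing approximation error bounds. In the limit of fine and long parameter grids it is an explicit piecewise algebraic function of $\sigma$, attained by a new balancing rule. We also find the corresponding constant for the real line, and the best constant that holds uniformly over all grids.

AMS-Classification: 47A52, 65J22, 62G05

Keywords: Lepskij-type balancing principle, look-ahead, oracle inequality, optimal constant

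## 1 Introduction

We consider an ill-posed equation $Ax=y^0$ whose solution lies in a metric space $(\mathcal X,d)$. From noisy data $y^\delta$ a regularization method produces candidates $x_1^\delta,\dots,x_N^\delta$. Their errors are bounded by the sum of an unknown decreasing approximation term and a known increasing noise term. The task is to select a candidate whose error is at most a constant times the smallest of these sums.

The balancing principle, which goes back to Lepskii [1], does this by comparing the candidates with each other. Its constant has been studied repeatedly. Mathé [2] obtained the factor $6$, up to the spacing of the grid; see also [3] for the related notion of quasi-optimality. Rules which minimize an empirical bias plus a noise term, as in [4], [5] and [6], give the factor $3$ by a standard argument. They use the distances between all pairs of candidates.

In order to save comparisons, Bauer and Munk [7] introduced the look-ahead parameter $\sigma$. They showed that every $\sigma>1$ preserves the rate, with a constant containing the factor $(1-\sigma^{-1})^{-1}$. Local comparisons are also the basis of fast balancing [8]. Closest to our subject is the work of Hofmann, Hofmann, Mathé and Plato [9]. They tune the constants of three balancing rules and observe that their upper bounds improve when more comparisons are made.

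These results do not tell whether the loss is caused by the particular rules or by the missing comparisons. We are not aware of a lower bound for all rules with a given look-ahead. Hence we ask: *what is the best oracle constant that can be guaranteed with look-ahead $\sigma$?*

We answer this for every $\sigma>1$, for deterministic rules which use only the noise bounds and the distances within the look-ahead. On fine and long grids the best constant for general metric spaces is an explicit function $C_*(\sigma)$ with

$$C_*(\sigma)=3+\frac{4}{3\sigma}+O(\sigma^{-2})\quad(\sigma\to\infty),\qquad C_*(\sigma)=\frac{2\sigma}{\sigma-1}+(1+o(1))\,e^{-2/(\sigma-1)}\quad(\sigma\downarrow1).\tag{1}$$

On the real line it is a function $C_{\mathbb R}(\sigma)>3$, and the constant of every nonzero normed space lies between these two. So no finite look-ahead is free, even in Hilbert space. If arbitrary grids are admitted, the best constant $C_{\rm all}(\sigma)$ is the same for all nonzero normed spaces and for general metric spaces, and it always exceeds $5$.

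| $\sigma$ | $C_{\mathbb R}(\sigma)$ | $C_*(\sigma)$ | $C_{\rm all}(\sigma)$ |
|---|---|---|---|
| 2 | 4.13 | 4.22 | 6.06 |
| 3 | 3.35 | 3.55 | 5.27 |
| 10 | 3.07 | 3.15 | 5.08 |

Section 2 fixes the model and the class of rules. Section 3 contains the new rule and the matching lower bound. Section 4 treats normed spaces and ends with an application to spectral cut-off in $l^p$ under Gaussian noise.

## 2 Assumptions

### 2.1 Preliminaries and Notation

A *grid* $\mathcal T$ is a sequence $0<t_1<\dots<t_N$ of known noise bounds. In the notation of [7], $t_n=\delta/\rho(n)$. The grid has *mesh at most* $q$ if $t_{n+1}\le qt_n$ for all $n<N$. We abbreviate $x_n=x_n^\delta$.

**Assumption 1** (Error Behavior)**.** *There are unknown numbers $\psi_1\ge\dots\ge\psi_N\ge0$ such that*

$$d(x,x_n)\le\psi_n+t_n,\qquad 1\le n\le N.\tag{2}$$

Points $x,x_1,\dots,x_N$ together with such numbers form a *configuration*. Its oracle bound is $\operatorname{Opt}=\min_n(\psi_n+t_n)$.

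**Remark 2.** Inequality (2) follows from the usual bounds $d(x,x_n^0)\le\psi_n$ and $d(x_n^0,x_n^\delta)\le t_n$, where $x_n^0$ is computed from exact data. In a normed space every configuration admits such a splitting, with $x_n^0$ on the segment from $x$ to $x_n$. We will often multiply $d$, $\psi_n$ and $t_n$ by a common factor, which does not affect oracle constants.

### 2.2 Look-Ahead Rules

**Definition 3** (Look-Ahead, see [7])**.** For $\sigma>1$ let

$$l(n)=\min\bigl(\{m:\ t_m>\sigma t_n\}\cup\{N\}\bigr).$$

A pair $n<m$ is *visible* if $m\le l(n)$.

Neighbors are always visible. If the mesh is at most $q$, then for $n<m$

$$t_m\le\sigma t_n\ \Longrightarrow\ (n,m)\text{ is visible}\ \Longrightarrow\ t_m\le q\sigma t_n.\tag{3}$$

**Definition 4** (Oracle Constant)**.** A *rule* is any map, possibly depending on $\mathcal T$ and $\sigma$, which assigns an index $\hat n$ to the distances $d(x_n,x_m)$ of the visible pairs. Let $K_\sigma(\mathcal T)$ be the infimum of all $C$ for which some rule satisfies

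$$d(x,x_{\hat n})\le C\operatorname{Opt}$$

for every configuration in every metric space. If only configurations in a fixed space $\mathcal X$ are admitted, we write $K_\sigma(\mathcal T,\mathcal X)$.

Clearly $K_\sigma(\mathcal T,\mathcal X)\le K_\sigma(\mathcal T)$.

## 3 Constants

### 3.1 Optimal Constant

With a number $C>1$ we always associate

$$a=C-2,\qquad \gamma=\frac{2}{C-1},\qquad \theta=a-\gamma,\qquad \mu=\min\{2,\,2\theta+\gamma\}.$$

Thus $C=1+2/\gamma$. For $C>3$ we have $\gamma<1<a$ and $a\gamma<2$. Further put

$$P_k(\sigma)=2\sum_{i=0}^k\sigma^{-i},\qquad F_k(C,\sigma)=P_k(\sigma)+\sigma^{-k}\bigl(1+(k+1)\gamma\bigr),$$

and, for $C>3$,

$$S(C)=\frac{a+\mu}{a\theta}=\min\left\{\frac{C-1}{(C-2)(C-3)},\ \frac{3C^2-9C+4}{C(C-2)(C-3)}\right\}.$$

The two entries equal $(1+2/a)/\theta$ and $(3+2\gamma/\theta)/a$. Hence $S$ is continuous and decreases strictly from $\infty$ to $0$.

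**Definition 5** (Optimal Constant)**.** Let $c_0(\sigma)>3$ solve $S(C)=\sigma$. For $k\ge1$ let $c_k(\sigma)$ be the unique solution $C>1$ of $C=F_k(C,\sigma)$, which is a quadratic equation. Set

$$C_*(\sigma)=\sup_{k\ge0}c_k(\sigma).$$

Since $F_k$ decreases in $C$, the inequality $C\ge c_k(\sigma)$ is equivalent to $C\ge F_k(C,\sigma)$. For $k=1$ it reads $a\sigma\ge3+2\gamma$.

**Lemma 6.** *Let $\sigma_0=(11+3\sqrt{17})/8=2.92\ldots$*

(a) *The supremum is attained, $C_*$ is continuous, and $C_*(\sigma)>\max\{3,2\sigma/(\sigma-1)\}$. In particular $\gamma<\sigma-1$ at $C=C_*(\sigma)$.*

(b) *If $\sigma\ge\sigma_0$, then $C_*(\sigma)=c_0(\sigma)$, and $\theta\le\gamma$ at this value. If $\sigma<\sigma_0$, then $C_*(\sigma)=c_k(\sigma)$ for some $k\ge1$.*

(c) *The expansions (1) hold.*

*Proof.* (a) We have

$$F_k(C,\sigma)=\frac{2\sigma}{\sigma-1}+\sigma^{-k}\left((k+1)\gamma-\frac{3-\sigma}{\sigma-1}\right).\tag{4}$$

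As $c_k>2$, this shows that $c_k\to2\sigma/(\sigma-1)$ locally uniformly in $\sigma$, and that $c_k$ exceeds this limit for large $k$. Each $c_k$ is continuous and $c_0>3$, so the claims follow.

(b) Take $C=c_0(\sigma)$. Then

$$\theta=\frac{(2+\gamma)(1-\gamma)}{\gamma},\qquad a\sigma=\min\Bigl\{\frac1{1-\gamma},\ 3+\frac{2\gamma}{\theta}\Bigr\}.$$

Both $\theta\le\gamma$ and $(1-\gamma)^{-1}\ge3+2\gamma$ are equivalent to $2\gamma^2+\gamma\ge2$. This means $C\le(3+\sqrt{17})/2$, that is, $\sigma\ge\sigma_0$.

For $\sigma<\sigma_0$ we get $a\sigma<3+2\gamma$, so $c_1>c_0$. For $\sigma\ge\sigma_0$ we get $\theta<1$ and $a\sigma\ge3+2\gamma$, so $F_1\le C$. In this case $F_k\le C$ implies

$$F_{k+1}=2+\frac{F_k}{\sigma}+\frac{\gamma}{\sigma^{k+1}}\le2+\frac{C+\gamma}{\sigma}=2+\frac{2+\theta+2\gamma}{\sigma}\le C.$$

Hence $c_k\le c_0$ for all $k$.

(c) The first expansion follows from (b) and $S(C)=\frac{4}{3(C-3)}+O(1)$ as $C\downarrow3$. For the second put $h=\sigma-1$, $C=C_*(\sigma)$ and $\varepsilon=C-2\sigma/h>0$. For small $h$, (b) and (4) give

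$$\varepsilon=\gamma\max_{k\ge1}(k-k_0)\sigma^{-k}=(1+o(1))\frac{\gamma}{eh}\,\sigma^{-k_0},\qquad k_0=\frac{2-h}{h\gamma}-1=\frac2{h^2}-\frac32+\frac{(2-h)\varepsilon}{2h}.$$

Since $\gamma<h$, we first obtain $\varepsilon=O(e^{-2/h})$. Then $\gamma/h\to1$ and $k_0\ln\sigma=2/h-1+o(1)$, which gives the claim. ∎

For example, $C_*(3)=(8+\sqrt7)/3$.

### 3.2 Balancing Principle

We measure how far the visible distances exceed what the noise can explain. This is a local and monotone form of the empirical bias used in [5] and [6].

**Definition 7** (Excess Functional)**.** Let $\beta_N=0$ and, for $n<N$,

$$\beta_n=\max_{n\le i<j\le l(i)}\bigl(d(x_i,x_j)-t_i-t_j\bigr)_+.$$

For given $C>3$ let $U=\min_m(Ct_m+\beta_m/\gamma)$.

The sequence $\beta_n$ is nonincreasing, and (2) gives $\beta_n\le2\psi_n$.

**Definition 8** (Stopping Index)**.** Let the mesh be at most $q<\sigma$ and put $C=C_*(\sigma/q)$. Define

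$$\hat n=\max\bigl\{n:\ t_n\le U\ \text{ and }\ t_n+\beta_n\le at_m+\beta_m/\gamma\ \text{ for all }m>n\bigr\}.\tag{5}$$

This index needs one pass over the visible distances and $O(N)$ further operations. Its existence is part of Lemma 10. All our upper bounds use the following criterion.

**Lemma 9.** *Assume (2). Let $0\le\beta_m\le2\psi_m$ for all $m$, and let $U$ be defined as above. If $t_n\le U$ and*

$$d(x_n,x_m)\le(C-1)t_m+\beta_m/\gamma\qquad\text{for all }m>n,\tag{6}$$

*then $d(x,x_n)\le C\operatorname{Opt}$.*

*Proof.* For $m\le n$ use $d(x,x_n)\le\psi_m+U$. For $m>n$ use $d(x,x_n)\le\psi_m+t_m+d(x_n,x_m)$. In both cases

$$d(x,x_n)\le\psi_m+Ct_m+\beta_m/\gamma\le C(\psi_m+t_m).\qquad∎$$

**Lemma 10** (Balancing Lemma)**.** *Assume (2) on a grid of mesh at most $q<\sigma$. Then the index (5) exists and*

$$d(x,x_{\hat n})\le C_*(\sigma/q)\operatorname{Opt}.$$

*Proof.* Put $r=\sigma/q$ and rescale so that $U=1$. By the choice of $C$,

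$$a+\mu\le ar\theta,\qquad 3+2\gamma\le ar,\qquad F_k(C,r)\le C\quad(k\ge1).\tag{7}$$

For real $s\ge t_1$ define

$$n(s)=\max\{n:t_n\le s\},\qquad z_s=x_{n(s)},\qquad \beta(s)=\beta_{n(s)},\qquad g(s)=as+\beta(s)/\gamma.$$

The step function $\beta$ is nonincreasing and lower semicontinuous, and $g(s)\ge s+\beta(s)$. If $s\le t\le rs$ and $n(s)<n(t)$, then $s<qt_{n(s)}$, so $t_{n(t)}\le\sigma t_{n(s)}$ and the pair is visible. Therefore

$$d(z_s,z_t)\le s+\beta(s)+t\qquad(t_1\le s\le t\le rs).\tag{8}$$

*Location of the index.* Let

$$\mathcal A=\{s\in[t_1,1]:\ s+\beta(s)\le g(t)\text{ for all }t\ge s\}.$$

Choose a grid point $s_*$ with $Cs_*+\beta(s_*)/\gamma=1$, and set $v=\max\{s_*,\min\{\theta,1\}\}\le1$. Then $\beta\le\gamma$ on $[v,\infty)$. Moreover $v+\beta(v)\le a$: this sum is at most $1$ if $v=s_*$, and at most $\theta+\gamma=a$ otherwise.

A minimizer of $s+\beta(s)$ on $[v,1]$ belongs to $\mathcal A$. Indeed, the required inequality follows from minimality for $t\le1$, and from $g(t)\ge a$ for $t>1$. Since $\mathcal A$ is closed under increasing limits, $u=\max\mathcal A$ exists, and

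$$\min\{\theta,1\}\le u\le1,\qquad \beta\le\gamma\ \text{ on }[u,\infty).$$

If $s\in\mathcal A$, then $n(s)$ satisfies the conditions in (5). Conversely, if $n$ satisfies them, then $t_n\in\mathcal A$, because $g(t)\ge g(t_{n(t)})$. Hence $\hat n=n(u)$.

By Lemma 9 it remains to prove

$$d(z_u,z_t)\le(a+1)t+\beta(t)/\gamma\qquad(t>u).$$

For $t\le ru$ this follows from (8) and $u\in\mathcal A$. For $t>ru$ we show the stronger bound $d(z_u,z_t)\le(a+1)t$.

*Case $u=1$.* Let $r^k<t\le r^{k+1}$ with $k\ge1$. Apply (8) along the chain $1,tr^{-k},\dots,tr^{-1},t$. Since $1<tr^{-k}$,

$$d(z_1,z_t)+t\le1+(k+1)\gamma+P_k(r)t\le F_k(C,r)\,t\le Ct.$$

*Case $u<1$.* Now $\theta\le u<1$. Put $h=u/\theta\ge1$, so that $u+\gamma\le ah$. Every $u'\in(u,1]$ lies outside $\mathcal A$, so $g(t)<u'+\gamma$ for some $t\ge u'$. Letting $u'\downarrow u$, we see that a minimizer $w'$ of $g$ on $[u,\infty)$ satisfies $g(w')\le ah$. Consequently

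$$w'\le h,\qquad 2w'+\beta(w')\le\tfrac2a\,g(w')\le2h.$$

We also have $u\le h$ and $2u+\beta(u)\le(2\theta+\gamma)h$. So one of the points $w\in\{u,w'\}$ satisfies $u\le w\le h$ and $2w+\beta(w)\le\mu h$. The first inequality in (7) gives $h<ru$ and

$$u+\beta(u)+2w+\beta(w)\le(a+\mu)h\le aru.$$

For $ru<t\le r^2u$ we pass through $s=\max\{w,t/r\}$. Then $u\le s\le ru<t\le rs$ and $s-w\le t/r-u$. Using (8) twice, $\beta(s)\le\beta(w)$ and $2/r\le a$, we obtain

$$d(z_u,z_t)\le u+\beta(u)+2s+\beta(s)+t\le aru+\tfrac2r(t-ru)+t\le(a+1)t.$$

For $t>r^2u$ we use induction over the intervals $(r^ku,r^{k+1}u]$. With $s=t/r>ru>1$,

$$d(z_u,z_t)\le(a+1)s+(s+\gamma+t)\le(a+2+\gamma)s+t\le(a+1)t.$$

The last step holds because $a+2+\gamma=\theta+2+2\gamma\le3+2\gamma\le ar$. ∎

### 3.3 Lower Bound

**Lemma 11.** *Let $\sigma,q>1$. If $\mathcal T$ has mesh at most $q$ and $t_N/t_1$ is large enough, depending only on $\sigma$ and $q$, then*

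$$K_\sigma(\mathcal T)\ge q^{-1}C_*(q\sigma).$$

*Proof.* Put $r=q\sigma$ and $C=C_*(r)$. If $r\ge\sigma_0$, let $k=1$ and $T=1$. If $r<\sigma_0$, choose $k\ge1$ with $C=c_k(r)$ and let $T=r^{k-1}+\gamma/2$. In both cases $1\le T\le r^k$, since $\gamma<r-1$. For large $t_N/t_1$ we can rescale so that

$$t_1<1,\qquad 2t_1\le(q-1)\gamma,\qquad t_N>r^k.\tag{9}$$

Let $b(s)=\gamma$ for $s<T$ and $b(s)=0$ for $s\ge T$.

*Indistinguishable configurations.* For each $n$ define a weighted graph $G_n$ on the vertices $x,x_1,\dots,x_N$ with two kinds of edges:

- for each visible pair $i<j$, an edge $x_ix_j$ of length $t_i+t_j+b(t_i)$;
- for each $m\ge n$, an edge $xx_m$ of length $t_m+b(t_n)/2$.

The shortest path metric satisfies (2) with $\psi_m=b(t_n)/2$ for $m\ge n$ and a large constant $\psi_m$ for $m<n$. Thus $\operatorname{Opt}\le t_n+b(t_n)/2$.

Every edge $x_ix_j$ with $i<j$ is a shortest path. Indeed, the $t$-terms of any path from $x_i$ to $x_j$ sum to at least $t_i+t_j$. If its first edge avoids $x$, that edge has a $b$-term of at least $b(t_i)$. Otherwise $i\ge n$, and the $b$-terms of its first two edges sum to $b(t_n)\ge b(t_i)$.

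Hence all $G_n$ have the same visible distances, and a given rule selects the same index $\hat n$ in all of them. Put $u=t_{\hat n}$. If $u\ge1$, then in $G_1$

$$\frac{d(x,x_{\hat n})}{\operatorname{Opt}}\ge\frac{1+\gamma/2}{t_1+\gamma/2}=\frac{C}{1+2t_1/\gamma}\ge\frac Cq.\tag{10}$$

Now let $u<1$. Below we choose a number $t\in[T,r^k]$ and take the first $n$ with $t_n>t$. In $G_n$ we have $\operatorname{Opt}\le qt$, so it suffices to show that $L=d(x,x_{\hat n})\ge Ct$ there.

Let $u=s_0,s_1,\dots,s_J$ be the noise bounds of the vertices on a shortest path from $x_{\hat n}$ to $x$. Then $s_J>t$, and (3) gives $s_{J-i}>tr^{-i}$ for $0\le i\le J$. In particular, $t\ge ur^j$ forces $J\ge j+1$. The edge from $s_i$ to $s_{i+1}$ has a $b$-term of at least $b(s_i)$, so

$$L\ge u+\gamma+2t+\sum_{i=1}^{J-1}\bigl(2s_{J-i}+b(s_{J-i})\bigr).\tag{11}$$

*Case $r\ge\sigma_0$.* By Lemma 6, $ar\theta=a+\mu$ and hence $1/r<\theta\le\gamma<1$.

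If $\theta\le u<1$, take $t=1$. Then $L\ge\theta+\gamma+2=C$.

If $u<1/r$, take $t=1$. Then $J\ge2$, and every term of the sum in (11) is at least $\gamma$. So $L\ge2+2\gamma\ge C$.

If $1/r\le u<\theta$, take $t=ru$. Then $J\ge2$ and $s_{J-1}>u$, so

$$L\ge2t+u+\gamma+\min\{2u+\gamma,2\}\ge2t+\frac u\theta(a+\mu)=Ct.$$

*Case $r<\sigma_0$.* Choose $j\ge0$ with $u'=ur^j\in[1/r,1)$, and take $t=\max\{T,u'r^k\}$. Then $J\ge k+j+1$. The $i$-th term of the sum in (11) is at least $2tr^{-i}+\gamma$. This is clear if $s_{J-i}<T$, and otherwise it follows from $2T=2r^{k-1}+\gamma$ and $t\le r^k$. Since $r<3$,

$$\bigl(P_{k+j}(r)-P_k(r)\bigr)t\ge2u'\sum_{i=1}^jr^{-i}=\frac{2(u'-u)}{r-1}\ge u'-u.$$

With $\Gamma=(k+1)\gamma$ we conclude that

$$L\ge u+\Gamma+P_{k+j}(r)t\ge u'+\Gamma+P_k(r)t.$$

As $C=F_k(C,r)$, it remains to check that

$$u'+\Gamma\ge(1+\Gamma)\,tr^{-k}.$$

For $t=u'r^k$ this holds because $u'<1$. For $t=T$ we have $tr^{-k}\le(1+\gamma/2)/r$ and $u'\ge1/r$, so it suffices to prove

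$$2(k+1)(r-1)\ge1+\Gamma.$$

Now $(k+1)(r-1)\ge\Gamma$ because $\gamma<r-1$. Also $(k+1)(r-1)\ge1$. This is trivial for $r\ge2$, while for $r<2$ equation (4) and $C>2r/(r-1)$ give $\Gamma>(3-r)/(r-1)>1$. ∎

Lemmas 10 and 11 combine to our main result.

**Theorem 12.** *Let $1<q<\sigma$. There is $R=R(\sigma,q)$ such that every grid of mesh at most $q$ with $t_N/t_1\ge R$ satisfies*

$$q^{-1}C_*(q\sigma)\le K_\sigma(\mathcal T)\le C_*(\sigma/q).$$

*Both bounds tend to $C_*(\sigma)$ as $q\downarrow1$. The upper bound is guaranteed by the rule (5) and needs no condition on $t_N/t_1$.*

**Remark 13.** Finite metric spaces embed isometrically into $l^\infty$, so the theorem also holds for $K_\sigma(\mathcal T,l^\infty)$.

The gain over the stopping index of [7] comes from the rule itself. Let $r=q\sigma$, and take $x_n=4rt_n/(r-1)$ and $x=x_N+t_N$ on the real line, with $\psi_N=0$. All visible pairs satisfy $|x_n-x_m|\le4t_m$, so that index equals $1$ for every threshold $\kappa\ge1$. On fine and long grids its constant is therefore asymptotically at least $1+4\sigma/(\sigma-1)$. For the value $\sigma=3$ used in [7] this is $7$, compared with $C_*(3)\approx3.55$.

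## 4 The Look-Ahead in Normed Spaces

In this section $\mathcal X\neq\{0\}$ is a normed space.

**Definition 14.** Let $C_{\mathbb R}(\sigma)$ and $C_{\rm all}(\sigma)$ be the suprema over $k\ge0$ of the solutions $C>1$ of

$$C=P_k(\sigma)+\sigma^{-k}\bigl(\sigma^{-1}+(k+1)\gamma\bigr)\tag{12}$$

and of

$$C=2+P_k(\sigma)+\sigma^{-k}\bigl(\sigma^{-1}+(k+2)\gamma\bigr),\tag{13}$$

respectively.

As in Lemma 6(a), both suprema are attained and continuous, and $C_{\mathbb R}(\sigma)>2\sigma/(\sigma-1)$. The equations with $k=0$ give $C_{\mathbb R}(\sigma)>3+2/(3\sigma)$ and $C_{\rm all}(\sigma)>5$. The limits as $\sigma\to\infty$ are $3$ and $5$.

**Lemma 15** (Folding Lemma)**.** *Split the indices into consecutive nonempty blocks $I_j$ such that every visible pair lies in one block or in two adjacent blocks. Let $0<v_j\le\min_{n\in I_j}t_n$, and let $t_*$ be the smallest noise bound in the last block. For every $\gamma>0$,*

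$$K_\sigma(\mathcal T,\mathcal X)\ge\min_j\max\left\{\frac{v_j+\gamma/2}{t_1+\gamma/2},\ \frac{E_j}{t_*}\right\},\qquad E_j=v_j+\sum_{i>j}(2v_i+\gamma).$$

*The numbers $E_j$ decrease in $j$.*

*Proof.* We work on a line in $\mathcal X$. In the first configuration let $x=0$, $\psi_n=\gamma/2$, and $x_n=(-1)^j(v_j+\gamma/2)$ for $n\in I_j$.

In the second let $x_n=z_j$ for $n\in I_j$, where $z_j-z_{j-1}=v_j+v_{j-1}+\gamma$. If $I_J$ is the last block, put $x=z_J+v_J$. Take $\psi_n=0$ on $I_J$ and a large constant $\psi_n$ before it. Then $\operatorname{Opt}\le t_*$ and $x-z_j=E_j$.

Both configurations have the same visible distances. A rule which selects an index in $I_j$ incurs the first ratio in one of them and at least the second ratio in the other. ∎

### 4.1 Fine Grids

**Theorem 16.** *Let $1<q<\sigma$. If $\mathcal T$ has mesh at most $q$ and $t_N/t_1$ is large enough, depending only on $\sigma$ and $q$, then*

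$$K_\sigma(\mathcal T,\mathcal X)\ge q^{-1}C_{\mathbb R}(q\sigma)\qquad\text{and}\qquad K_\sigma(\mathcal T,\mathbb R)\le C_{\mathbb R}(\sigma/q).$$

*Proof. Lower bound.* Let $r=q\sigma$, let $C=C_{\mathbb R}(r)$ be attained at $k$, and rescale as in (9). Use the nonempty ones among the blocks $I_j=\{n:r^j\le t_n<r^{j+1}\}$ for integers $j<k$, and $I_k=\{n:t_n\ge r^k\}$. Put $v_j=r^j$. By (3), Lemma 15 applies.

For $j\ge0$ the first ratio is at least $C/q$, as in (10). For $j\le-1$ so is the second, because $E_j\ge E_{-1}=Cr^k$ and $t_*\le qr^k$.

*Upper bound.* Let $r=\sigma/q$ and $C=C_{\mathbb R}(r)$. A *run* is a maximal index interval $[i,j]$ on which $x_n$ is constant. Call it a *hinge* if $1<i\le j<N$ and $(i-1,j+1)$ is not visible. For a hinge, $t_j>\sigma t_{i-1}\ge rt_i$.

For every other interior run, the visible distances tell whether the two adjacent jumps have the same sign. They therefore determine $|x_n-x_m|$ whenever no hinge lies strictly between $n$ and $m$. Define $\beta_n$ and $U$ as in Definition 7, but with these pairs. Rescale so that $U=1$, with the minimum attained at $n_*$. Then $\beta_n\le\gamma$ for $n\ge n_*$.

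Let $i$ be the first index of the last hinge with $t_i\le1$, and put $n'=\max\{i,n_*\}$. If there is no such hinge, put $n'=n_*$. Select $\hat n$ minimizing $t_n+\beta_n$ among the $n\ge n'$ with $t_n\le1$.

We verify (6) for $m>\hat n$, and may assume $x_m\ne x_{\hat n}$. If $t_m\le1$, no hinge lies between the two indices, and

$$|x_{\hat n}-x_m|\le t_{\hat n}+\beta_{\hat n}+t_m\le2t_m+\beta_m.$$

If $t_m>1$, let $n_0<\dots<n_{k-1}$ be the first indices of the $k\ge0$ hinges strictly between them, and let $n_k=m$. Then $1<t_{n_j}\le t_mr^{j-k}$ for all $j$. Moreover

$$t_{\hat n}+\beta_{\hat n}\le t_{n'}+\beta_{n'}\le\gamma+t_{n_0}/r.$$

For $n'=n_*$ this follows from $t_{n_*}+\beta_{n_*}\le\gamma U$. Otherwise it holds because $n_0$ lies beyond the hinge starting at $i$. Summing along $\hat n,n_0,\dots,n_k$ and using (12) gives

$$|x_{\hat n}-x_m|+t_m\le t_{n_0}/r+(k+1)\gamma+2\sum_{j=0}^kt_{n_j}\le Ct_m.$$

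Lemma 9 completes the proof. ∎

Thus the fine-grid constant of every nonzero normed space lies between $C_{\mathbb R}(\sigma)$ and $C_*(\sigma)$, and the extremes are attained by $\mathbb R$ and $l^\infty$. By (1) they differ by $O(e^{-2/(\sigma-1)})$ as $\sigma\downarrow1$. We do not determine the exact position of $l^2$ in this interval.

### 4.2 Arbitrary Grids

**Theorem 17.** *For every $\sigma>1$ and every normed space $\mathcal X\ne\{0\}$,*

$$\sup_{\mathcal T}K_\sigma(\mathcal T,\mathcal X)=\sup_{\mathcal T}K_\sigma(\mathcal T)=C_{\rm all}(\sigma).$$

*Proof. Upper bound.* Use Definition 7 with $C=C_{\rm all}(\sigma)$, and select the largest $\hat n$ with $t_{\hat n}\le U$. Rescale so that $U=1$. Then $\beta_{\hat n}\le\gamma$, and $t_m>1$ for $m>\hat n$.

If $\hat n<m\le l(\hat n)$, then $d(x_{\hat n},x_m)\le(2+\gamma)t_m\le(C-1)t_m$. If $m>l(\hat n)$, let $n_0=l(\hat n)$ and $n_{j+1}=l(n_j)$, and take $k\ge0$ with $n_k<m\le l(n_k)$. Since $n_k<N$, we have $t_{\hat n}\le t_m\sigma^{-k-1}$ and $1<t_{n_j}\le t_m\sigma^{j-k}$ for $j\le k$. Summing along $\hat n,n_0,\dots,n_k,m$ and using (13) gives

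$$d(x_{\hat n},x_m)+t_m\le t_{\hat n}+2\sum_{j=0}^kt_{n_j}+2t_m+(k+2)\gamma\le Ct_m.$$

So Lemma 9 applies.

*Lower bound.* Let $r>\sigma$, and let $C=C_{\rm all}(r)$ be attained at $k$. On the grid

$$r^{-M},\ r^{-M+1},\ \dots,\ r^k,\ r^k+\varepsilon$$

only neighbors are visible. Apply Lemma 15 to single indices, with the $v_j$ equal to the grid points. If $v_j\ge1$, the first ratio is at least $C/(1+2r^{-M}/\gamma)$. If $v_j\le1/r$, then

$$E_j\ge\frac1r+2\sum_{i=0}^kr^i+2r^k+(k+2)\gamma=Cr^k,$$

while $t_*=r^k+\varepsilon$. Let $M\to\infty$ and $\varepsilon\downarrow0$, and then $r\downarrow\sigma$. ∎

### 4.3 Gaussian Noise in $l^p$ Spaces

Lemma 10 extends to random noise in any metric space by a device familiar from [5] and [6]. Suppose $d(x,x_n^0)\le\psi_n$ with nonincreasing $\psi_n$, and put

$$Z=\max_n\bigl(d(x_n^0,x_n^\delta)-t_n\bigr)_+.$$

Every realization satisfies (2) with $\psi_n+Z$ in place of $\psi_n$. For mesh at most $q<\sigma$ and $\alpha\ge1$, Minkowski's inequality gives

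$$\bigl(\mathbb E\,d(x,x_{\hat n}^\delta)^\alpha\bigr)^{1/\alpha}\le C_*(\sigma/q)\Bigl(\operatorname{Opt}+(\mathbb EZ^\alpha)^{1/\alpha}\Bigr).\tag{14}$$

As in [7], consider observations $\lambda_i\langle x,e_i\rangle+\delta\xi_i$ with independent standard normal $\xi_i$, and let $x_n^\delta$ be the spectral cut-off solution. The norm $\|\cdot\|_p$ refers to the coefficients in the singular basis $(e_i)$. Put

$$W_n=\|(\xi_i/\lambda_i)_{i\le n}\|_p,\qquad w_n=(\mathbb EW_n^p)^{1/p}.$$

**Theorem 18.** *Let $1\le p<\infty$, $\alpha\ge1$, $\sigma>1$ and $\varepsilon>0$, and assume $\lambda_i\asymp i^{-\nu}$ for some $\nu>0$. There are $q$, $n_0$ and $M$, independent of $x$, $\delta$ and $N$, with the following property. For $\|x\|_p<\infty$ and $N\ge n_0$, the rule (5) on the grid $t_n=q\delta w_n$, $n_0\le n\le N$, satisfies*

$$\bigl(\mathbb E\|x-x_{\hat n}^\delta\|_p^\alpha\bigr)^{1/\alpha}\le\bigl(C_*(\sigma)+\varepsilon\bigr)\min_{n\le N}\bigl(\|x-x_n^0\|_p+\delta w_n\bigr)+M\delta.$$

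*Proof.* Choose $q\in(1,\sigma)$ with $qC_*(\sigma/q)\le C_*(\sigma)+\varepsilon$. Since $w_n^p=\mathbb E|\xi_1|^p\sum_{i\le n}\lambda_i^{-p}$, we have $w_n\asymp n^{\nu+1/p}$ and $w_{n+1}/w_n\to1$. Choose $n_0$ so that the mesh is at most $q$.

As a function of $(\xi_i)_{i\le n}$, $W_n$ has a Euclidean Lipschitz bound $L_n\asymp n^{\nu+(1/p-1/2)_+}$. Gaussian concentration [10, Theorem 5.6] states that $\mathbb P\{W_n>\mathbb EW_n+v\}\le\exp(-v^2/(2L_n^2))$ for $v>0$. Integrating and using $\mathbb EW_n\le w_n$, we get

$$\mathbb EZ^\alpha\le c_\alpha\delta^\alpha\sum_{n\ge1}L_n^\alpha\exp\left(-\frac{(q-1)^2w_n^2}{2L_n^2}\right).$$

The series converges, since $w_n/L_n\asymp n^{1/\max\{p,2\}}$. Now apply (14) with $\psi_n=\|x-x_n^0\|_p$. Omitting the indices below $n_0$ increases the minimum by at most $\delta w_{n_0}$. ∎

**Remark 19.** This bound has no logarithmic factor, unlike Theorem 20 of [7]. For mildly ill-posed problems in Hilbert space it is known that Lepskij-type rules can avoid that factor, see [11]. Theorem 18 obtains this with a fixed look-ahead and an explicit leading constant. We do not claim that this constant is optimal for spectral cut-off, which has more structure than Assumption 1 provides.
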